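# How convex is an edge convex curve network? Limits under angle conditions on the triangulation

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A smooth curve network on a triangulation is edge convex if each of its curves is convex. We determine the continuous functions on a planar domain that are locally uniform limits of such networks when the mesh size tends to zero and no angle exceeds $\theta$, the triangulations and the heights being otherwise free. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of the Hessian. For $60^\circ<\theta\le90^\circ$ the limits are exactly the weak solutions of $\lambda_2+\tan^2(\theta/2)\lambda_1\ge0$. For every $\theta>90^\circ$ they are exactly the subaffine functions, that is, the weak solutions of $\lambda_1\ge0$. Under the Delaunay condition they are exactly the subharmonic functions. Each of these limits is also a limit of edge convex minimum $L_p$-norm networks, $1<p<\infty$.

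KEY WORDS: convex interpolation; minimum norm network; Delaunay triangulation; subharmonic function; Pucci operator

## 1. INTRODUCTION

One way to fit a surface to scattered data is to construct curves over the edges of a triangulation and then fill in the triangles. In Reference [1], Nielson selects the curves by minimizing the $L_2$-norm of their second derivatives. In Reference [2], Andersson *et al.* add the constraint that every curve be convex. Vlachkova gives a Newton-type algorithm for the resulting $L_p$ problem in Reference [3] and treats $p=\infty$ in Reference [4].

The theory in these works starts from convex data and uses the triangulation on which their piecewise linear interpolant is convex. The constraint itself makes sense on any triangulation, and the experiments in Reference [3] are in fact run on Delaunay and regular meshes. This suggests a converse question. *If all we know is that a smooth network on a fine triangulation is edge convex, what do we know about the surface it represents?*

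The closest results known to us concern variational problems with a convexity constraint. Choné and Le Meur [5] show that convex piecewise linear functions on many families of meshes have too few limits. Convexity along finitely many grid directions has too many; see Aguilera and Morin [6]. Oberman [7] quantifies the latter defect: for a smooth function that is convex along a fixed set of directions, the ratio of the extreme eigenvalues of the Hessian is bounded below by minus the squared tangent of the angular resolution. On a single triangle, the corresponding notion is Sauer's axial convexity [8]. These results do not answer our question, since in a general triangulation the edge directions change from vertex to vertex, and no two edges need be collinear.

In this paper we find all continuous limits of smooth edge convex networks under every upper bound $\theta$ on the angles, and under the Delaunay condition. The answer is shown in Table I and stated precisely in Theorem 4.1. The triangulations may depend on the limit $u$, and the heights must approach $u$ but need not be exact samples of it.

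Table I. Limits of smooth edge convex networks.

| Triangulations | Continuous limits |
|---|---|
| $\theta=60^\circ$ | functions convex along the three directions of some equilateral mesh |
| $60^\circ<\theta\le90^\circ$ | $\lambda_2+\tan^2(\theta/2)\lambda_1\ge0$ in the weak sense |
| Delaunay | subharmonic functions |
| $\theta>90^\circ$, or no restriction | subaffine functions |

Thus the constant known for fixed directions remains correct for unstructured meshes up to $90^\circ$, and fails immediately afterwards. With angles of $91^\circ$ allowed, edge convexity enforces nothing beyond the maximum principle relative to affine functions.

The proofs borrow several ideas: the finite volume method on Voronoi cells [9], meshes obtained as conformal images of equilateral ones [10], balanced weights on general meshes [11], and sup-convolution and Alexandrov's estimate from elliptic theory [12]. The main step is a construction that joins differently oriented meshes by Runge's theorem and repairs the seams with a small convex function.

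Section 2 contains the definitions and the classical results we use. In Section 3 we derive the necessary conditions. In Section 4 we construct networks with a prescribed limit and obtain the main theorem. Section 5 gives examples and concluding remarks.

## 2. NOTATION AND RELATED RESULTS

A *triangulation* $T$ is a finite set of non-degenerate closed triangles in $R^2$, any two of which are disjoint or meet in a common vertex or edge. Their union is denoted by $D$, the vertices by $V_i$, the edges by $e_{ij}$, and the largest edge length by $h(T)$. We call $T$ *Delaunay* if, for every edge shared by two triangles, the two opposite angles have sum at most $\pi$. A triangulation without obtuse angles is Delaunay.

**Definition 2.1.** *A curve network $F=\{f_e\}$ with heights $z_i$ consists of $C^1$ functions on the edges that take the value $z_i$ at $V_i$. It is smooth if there are vectors $g_i\in R^2$ such that the derivative of $f_{e_{ij}}$ at $V_i$ towards $V_j$ is $g_i\cdot(V_j-V_i)/|V_j-V_i|$. It is edge convex if every $f_e$ is convex.*

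Smoothness says that the curves have a common tangent plane at each vertex, which is the condition for blending them into a $C^1$ surface [1,2]. A smooth edge convex network satisfies

$$z_j-z_i-g_i\cdot(V_j-V_i)\ge0\quad\text{for every neighbour }V_j\text{ of }V_i\tag{2.1}$$

Conversely, if heights $z_i$ and vectors $g_i$ satisfy (2.1) strictly, they belong to a smooth edge convex network with $C^\infty$ curves. Indeed, on each edge it suffices to choose a positive smooth $f_e''$ whose integrals against the two barycentric coordinates are two given positive numbers.

For $1<p<\infty$ and given heights, the extremal problem of References [2,3] is

$$(P_p)\qquad\text{minimize }\sum_e\int_e|f_e''|^p\text{ over smooth edge convex networks with }f_e\in W^{2,p}$$

The second derivatives of the competing networks form a closed convex set in $L_p$. Hence $(P_p)$ has a unique solution whenever this set is not empty.

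Throughout, $\Omega\subset R^2$ is open and connected.

**Definition 2.2.** *Networks $F_k$ on triangulations $T_k$ converge to $u\in C(\Omega)$ if $h(T_k)\to0$ and, for every compact $K\subset\Omega$, we have $K\subset D_k$ for large $k$ and $F_k-u\to0$ uniformly on the part of the edges lying in $K$. The set of limits of smooth edge convex networks on triangulations with all angles at most $\theta$ is denoted by $\mathcal L_\theta$. The corresponding set for Delaunay triangulations is $\mathcal L_{\rm Del}$.*

Here $\pi/3\le\theta\le\pi$, and $\theta=\pi$ imposes no restriction. We write $\lambda_1\ge\lambda_2$ for the eigenvalues of a Hessian $\nabla^2u$.

**Definition 2.3.** (Reference [13]). *A function $u\in C(\Omega)$ is subaffine if $\max_K(u-\ell)=\max_{\partial K}(u-\ell)$ for every compact $K\subset\Omega$ and every affine function $\ell$.*

For $C^2$ functions this means $\lambda_1\ge0$. For $\theta\le\pi/2$ we put $\kappa=\tan^2(\theta/2)$ and consider the condition

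$$\partial_\xi^2u+\kappa\,\partial_{\xi^\perp}^2u\ge0\quad\text{in distributions, for every unit vector }\xi\tag{2.2}$$

For $C^2$ functions this is Pucci's inequality $\lambda_2+\kappa\lambda_1\ge0$. For $\theta=\pi/2$ it says that $u$ is subharmonic.

The *dilatation* $\operatorname{dil}B$ of an invertible $2\times2$ matrix is the ratio of its larger singular value to its smaller one. We identify $R^2$ with the complex plane. A map $\Xi$ with positive Jacobian has Beltrami coefficient $\mu=\bar\partial\Xi/\partial\Xi$, and its derivative satisfies $\operatorname{dil}\Xi'=(1+|\mu|)/(1-|\mu|)$. For functions and maps on open sets, smooth means $C^\infty$.

We shall use the following classical facts.

**Theorem 2.1.**

(i) (Reference [14]). *If $\mu$ is smooth and compactly supported, with $|\mu|<1$, there is a smooth orientation-preserving diffeomorphism $w$ of the plane with Beltrami coefficient $\mu$. If a smooth map $\Xi$ has coefficient $\mu$ on an open set $U$, then $\Xi\circ w^{-1}$ is holomorphic on $w(U)$.*

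(ii) (Runge; Reference [15]). *A function holomorphic near a compact set with connected complement is a uniform limit of polynomials on that set.*

(iii) (Reference [16]). *If $f$ is smooth and positive on a closed disc, there is a smooth convex $\varphi$ on the disc that vanishes on its boundary and satisfies $\det\nabla^2\varphi=f$.*

(iv) (Alexandrov; Reference [17]). *A convex function has a second-order Taylor expansion almost everywhere. The Hessians of its mollifications converge almost everywhere to the Hessian in this expansion.*

## 3. NECESSARY CONDITIONS

We first consider arbitrary triangulations.

**Lemma 3.1.** *Every $u\in\mathcal L_\pi$ is subaffine.*

*Proof.* Subtracting an affine function preserves smoothness and edge convexity, so it suffices to exclude $\max_Ku>\max_{\partial K}u$. If this inequality holds and $k$ is large, the largest height among the vertices of $T_k$ in $K$ is attained only at vertices farther than $h(T_k)$ from $\partial K$. Let $V_i$ be an extreme point of the convex hull of these vertices. It is an interior vertex and its neighbours lie in $K$. By (2.1),

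$$g_i\cdot(V_j-V_i)\le z_j-z_i\le0$$

for all neighbours. Since $V_i$ is interior to the convex hull of its neighbours, $g_i=0$. Then all neighbours have height $z_i$, contrary to the choice of $V_i$. ■

The next lemma needs no lower bound on the angles.

**Lemma 3.2.** *Every $u\in\mathcal L_{\rm Del}$ is subharmonic.*

*Proof.* Let $U_1\subset U_2\subset U_3\subset\Omega$ be concentric closed discs with increasing radii. Take $k$ large and write $h=h(T_k)$. Constants $C$ below do not depend on $k$.

The Delaunay condition says that the piecewise linear interpolant of $x^2+y^2$ is convex across interior edges. It is therefore convex on $U_3$. Hence the open circumdisc of a triangle in $U_3$ contains no vertex lying in $U_3$.

A triangle meeting $U_2$ has circumradius at most $h$. Otherwise its circumdisc would contain a disc of radius slightly greater than $h$ lying in $U_3$, and every such disc has a vertex in its interior. So the open circumdiscs of these triangles lie in $U_3$ and contain no vertices at all. Consequently, for $V_i\in U_2$, the Voronoi cell $C_i$ is the polygon spanned by the circumcentres of the triangles at $V_i$. It lies within distance $h$ of $V_i$.

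Let $s_{ij}$ be the side of $C_i$ dual to $e_{ij}$, possibly a point. Put $l_{ij}=|V_j-V_i|$ and $w_{ij}=|s_{ij}|/l_{ij}\ge0$. The divergence theorem on $C_i$ gives

$$\sum_jw_{ij}(V_j-V_i)=0,\qquad\sum_jw_{ij}l_{ij}^2=4|C_i|\tag{3.1}$$

From (2.1) we obtain $\sum_jw_{ij}(z_j-z_i)\ge0$. Write $\delta a=a_j-a_i$ for a difference along an edge, and let $\sum_e$ run over the edges with an end in $U_2$. Summation by parts yields

$$\sum_ew_e\,\delta a\,\delta z\le0\quad\text{if }a_i\ge0\text{ and }a_i=0\text{ for }V_i\notin U_2\tag{3.2}$$

After adding a constant, we may assume $0\le z_i\le C$ on $U_3$. Let $\chi$ be a smooth function supported in $U_2$ and equal to one near $U_1$. Apply (3.2) to $a_i=\chi(V_i)^2z_i$ and use the identity

$$\delta(\chi^2z)\,\delta z=(\delta(\chi z))^2-z_iz_j(\delta\chi)^2$$

Together with (3.1), this gives

$$\sum_ew_e(\delta(\chi z))^2\le C\sum_ew_el_e^2\le C\tag{3.3}$$

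Now let $\psi\ge0$ be smooth and supported in $U_1$. The flux of $\nabla\psi$ out of $C_i$ through $s_{ij}$ equals $w_{ij}\delta\psi+O(h\,w_{ij}l_{ij})$. Both the flux and $\delta\psi$ vanish unless $\chi=1$ at the two ends of the edge. By (3.2), the Cauchy–Schwarz inequality and (3.3),

$$\sum_{V_i\in U_2}z_i\int_{C_i}\Delta\psi\ \ge\ -\sum_ew_e\,\delta\psi\,\delta z-Ch\sum_ew_el_e|\delta(\chi z)|\ \ge\ -Ch$$

The left-hand side tends to $\int u\,\Delta\psi$. Thus $\Delta u\ge0$ in the interior of $U_1$, and hence in $\Omega$. ■

Smaller angles are reduced to this case by a linear change of variables.

**Lemma 3.3.** *If $\theta\le\pi/2$, every $u\in\mathcal L_\theta$ satisfies (2.2).*

*Proof.* Choose coordinates so that $\xi=(1,0)$, and let $B(x,y)=(x,y/\sqrt\kappa)$. Then $\operatorname{dil}B=\cot(\theta/2)$. If unit vectors $a,b$ form an angle at most $\theta$, then $|a-b|\le\tan(\theta/2)|a+b|$. Hence $|B(a-b)|\le|B(a+b)|$, that is, $Ba\cdot Bb\ge0$.

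Therefore the triangulations $BT_k$ have no obtuse angles. Linear changes of variables preserve smoothness and edge convexity, so $u\circ B^{-1}$ is subharmonic by Lemma 3.2. This is the inequality $u_{xx}+\kappa u_{yy}\ge0$. ■

## 4. NETWORKS WITH A PRESCRIBED LIMIT

All our triangulations are locally distorted copies of one periodic mesh. Let $\Lambda$ be the equilateral mesh of the plane with unit edges, one family of which is vertical. Colour its vertices with three colours so that each triangle carries all three. For $0<t\le1/6$, move every vertex of the first colour by the vector $(t,0)$, and call the resulting mesh $\Lambda_t$.

**Definition 4.1.** *A symmetric matrix $Q$ is $t$-admissible if for every vertex of $\Lambda_t$, with outgoing edge vectors $a_1,\dots,a_6$, there is $c\in R^2$ such that $a_j^{\rm T}Qa_j>c\cdot a_j$ for $j=1,\dots,6$.*

There are only three types of vertices, so the $t$-admissible matrices form an open set. Adding a positive semidefinite matrix preserves admissibility. The purpose of moving the vertices is that one large eigenvalue then suffices, whatever its direction.

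**Lemma 4.1.** *Let $Q\ge A\xi\xi^{\rm T}-MI$, where $|\xi|=1$, $M\ge0$ and $A>108M/t$. Then $Q$ is $t$-admissible.*

*Proof.* By the theorem of the alternative for strict linear inequalities, it suffices to show that $\sum p_ja_j^{\rm T}Qa_j>0$ whenever

$$p_j\ge0,\qquad\sum p_j=1,\qquad\sum p_ja_j=0$$

Two of the three directions of $\Lambda$ make an angle of at least $\pi/6$ with the line $\xi^\perp$. The four corresponding vectors satisfy $|\xi\cdot a_j|\ge1/2-t\ge1/3$. Let $P$ be their total weight.

Three consecutive vertices on a line of $\Lambda$ have different colours. Hence the other two vectors are $a_\pm=\pm b+\alpha_\pm(t,0)$, where $b$ is an edge vector of $\Lambda$ and $(\alpha_+,\alpha_-)$ is $(-1,-1)$, $(1,0)$ or $(0,1)$. The vertical component of $b$ has modulus at least $1/2$, so

$$|\det(a_+,a_-)|\ge t/2,\qquad|a_+-a_-|\le2+t$$

The line through the points $a_\pm$ therefore has a unit normal $n$ with $n\cdot a_+=n\cdot a_-\ge t/5$. It follows that

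$$0=n\cdot\sum p_ja_j\ge(1-P)t/5-P(1+t)$$

and so $P\ge t/(5+6t)\ge t/6$. Since $|a_j|^2\le2$, we conclude that $\sum p_ja_j^{\rm T}Qa_j\ge At/54-2M>0$. ■

The next lemma reduces the construction of networks to two pointwise conditions.

**Lemma 4.2.** *Let $v$ be smooth near a compact set $K$. Let $\Psi:R^2\to R^2$ be smooth with positive Jacobian, and put $B(X)=\Psi'(X)^{-1}$. Suppose that for every $X\in K$*

(a) *all angles of the mesh $B(X)\Lambda_t$ are less than $\theta$;*

(b) *$B(X)^{\rm T}\nabla^2v(X)B(X)$ is $t$-admissible.*

*Then for large $m$ there are triangulations $T_m$ covering $K$, with $h(T_m)=O(1/m)$, all angles less than $\theta$ and all interior vertices of degree six, on which the heights $v(V_i)$ admit a smooth edge convex network with $C^\infty$ curves. Every smooth edge convex network on $T_m$ with these heights differs from $v$ on $K$ by $O(m^{-2})$.*

*Proof.* The map $\Psi$ need not be injective, so we work locally. There is $r>0$ such that, for every $X\in K$, a local inverse $\Gamma$ taking $\Psi(X)$ to $X$ exists on the disc of radius $r$ about $\Psi(X)$. We take $r$ so small that $\|\Gamma'-B(X)\|$ is at most one third of the smaller singular value of $B(X)$.

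The piecewise linear interpolant of $\Gamma$ on $m^{-1}\Lambda_t$ has derivative $\Gamma'+O(1/m)$. For large $m$ it is therefore bi-Lipschitz on the disc of radius $r/2$. Its image contains a neighbourhood of $X$ whose size is independent of $m$ and $X$.

Near $K$, lift the triangles of $m^{-1}\Lambda_t$ by all local inverses of $\Psi$, and replace each lifted triangle by the straight triangle with the same vertices. Near any $X\in K$ these are the images of the triangles under the interpolant just described. Hence they meet properly and cover a neighbourhood of $X$. Let $T_m$ consist of those that meet $K$, together with those sharing a vertex with them.

A vertex $V$ of $T_m$ lies within $O(1/m)$ of some $X\in K$. The six edge vectors at $V$ in the straightened mesh are

$$e_j=m^{-1}\bigl(B(X)a_j+O(1/m)\bigr)\tag{4.1}$$

By (a) and compactness, the angles are less than $\theta$ for large $m$. By (b) and compactness, there is $\gamma>0$, independent of $X$, and there are uniformly bounded vectors $c$ such that

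$$(Ba_j)^{\rm T}\nabla^2v(X)\,Ba_j-c\cdot Ba_j\ge\gamma,\qquad B=B(X)$$

Put $g=\nabla v(V)+c/(2m)$. Taylor's formula and (4.1) give

$$v(V+e_j)-v(V)-g\cdot e_j\ge\frac{\gamma}{2m^2}-O(m^{-3})>0$$

Thus (2.1) holds strictly, and the required network exists.

Finally, consider any smooth edge convex network with the same heights. At an interior vertex, (2.1) gives $(g_i-\nabla v(V_i))\cdot e_j\le Cm^{-2}$ for all six edges. By (4.1), $g_i-\nabla v(V_i)=O(1/m)$. An edge meeting $K$ has interior ends, and its curve lies between its chord and its tangent at one end. Both lines are within $O(m^{-2})$ of $v$ on the edge. ■

We now show that the derivative of $\Psi$ can be prescribed almost independently on disjoint convex sets, with controlled dilatation between them.

**Lemma 4.3.** *Let $R_1,\dots,R_n$ be disjoint compact convex sets. Let $\Xi_j$ be smooth with positive Jacobian near $R_j$, and suppose that $\operatorname{dil}\Xi_j'<d$ on $\partial R_j$. For every $\delta>0$ there is a smooth $\Psi:R^2\to R^2$ with positive Jacobian such that*

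$$\|\Psi'-\Xi_j'\|<\delta\ \text{ on }R_j,\qquad\operatorname{dil}\Psi'<d\ \text{ outside }\textstyle\bigcup_jR_j$$

*Proof.* Let $\mu_j$ be the Beltrami coefficient of $\Xi_j$. Choose smooth functions $0\le\chi_j\le1$ with disjoint compact supports, such that $\chi_j=1$ on a convex open neighbourhood $U_j$ of $R_j$ and $\operatorname{dil}\Xi_j'<d$ on $\operatorname{supp}\chi_j\setminus R_j$. Let $w$ be the diffeomorphism of Theorem 2.1(i) for $\mu=\sum\chi_j\mu_j$.

The function $\Xi_j\circ w^{-1}$ is holomorphic on the simply connected set $w(U_j)$, and its derivative does not vanish. Write this derivative as $\exp\phi_j$ with $\phi_j$ holomorphic. The complement of $\bigcup w(R_j)$ is connected. By Runge's theorem, one polynomial $P$ approximates every $\phi_j$ on $w(R_j)$ as closely as we wish.

Let $G$ be a primitive of $\exp P$, and put $\Psi=G\circ w$. Its Jacobian is positive and its Beltrami coefficient is $\mu$, which gives the second assertion. On $R_j$ the map $\Psi'$ is $\Xi_j'$ followed by multiplication by $\exp((P-\phi_j)\circ w)$, which gives the first. ■

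The lemma gives no control over the orientation of the mesh between the sets $R_j$. There we shall use Lemma 4.1 and the following correction.

**Lemma 4.4.** *Let $K$ be compact and $A,\varepsilon>0$. There is $\sigma>0$ such that every compact $N\subset K$ of area less than $\sigma$ admits a smooth convex function $\varphi$ on an open disc containing $K$, with $|\varphi|<\varepsilon$ and with $\lambda_1(\nabla^2\varphi)\ge A$ on $N$.*

*Proof.* Fix such a disc $U$, of radius $\rho$. Choose a smooth positive $f$ on $\overline U$ with $f\ge A^2$ on $N$ and $\int_Uf<A^2\sigma$. Take $\varphi$ from Theorem 2.1(iii). Then $\lambda_1\ge\sqrt f\ge A$ on $N$. Since $\varphi$ is convex and vanishes on $\partial U$, the set $\nabla\varphi(U)$ contains the open disc of radius $\max|\varphi|/(2\rho)$ about the origin. Its area is $\int_Uf$. Hence $\max|\varphi|\le2\rho A\sqrt{\sigma/\pi}$, which is less than $\varepsilon$ for small $\sigma$. ■

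Subaffine functions do not form a convex set, so they cannot be smoothed by mollification alone. The same correction overcomes this difficulty.

**Lemma 4.5.** *Let $u$ be subaffine, $K\subset\Omega$ compact and $\varepsilon>0$. There is a function $v_0$, smooth near $K$, with $|v_0-u|<\varepsilon$ and $\lambda_1(\nabla^2v_0)>0$ on $K$.*

*Proof.* Fix a small $r>0$. On a neighbourhood of $K$ define

$$u_s(X)=\max_{|Y|\le r}\bigl(u(X+Y)-|Y|^2/(2s)\bigr)$$

As $s\to0$, these continuous functions tend uniformly to $u$. They are suprema of subaffine functions and hence subaffine. For small $s$ the maximum is attained only at points with $|Y|<r/2$. Then $u_s+|X|^2/(2s)$ is locally a supremum of affine functions, so it is locally convex. Fix such an $s$ with $|u_s-u|<\varepsilon/4$ on $K$.

Where $u_s$ has a second-order expansion, its Hessian satisfies $\lambda_1\ge0$. Otherwise $u_s$ minus its tangent plane would have a strict local maximum. Choose $\beta>0$ with $\beta|X|^2<\varepsilon/4$ on $K$, and let $v_1$ be a mollification of $u_s+\beta|X|^2$. Then $\nabla^2v_1\ge-I/s$. By Theorem 2.1(iv), the area of the compact set

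$$N=\{X\in K:\lambda_1(\nabla^2v_1(X))\le0\}$$

tends to zero with the radius of mollification. For a sufficiently small radius, apply Lemma 4.4 with $A=2/s$ and tolerance $\varepsilon/4$, and take $v_0=v_1+\varphi$. ■

We can now produce the pair $\Psi,v$ required by Lemma 4.2.

**Lemma 4.6.** *Let $\pi/3<\theta\le\pi$, and let $v_0$ be smooth near a compact set $K$. Suppose that on $K$ its Hessian satisfies $\lambda_2+\kappa\lambda_1>0$ if $\theta\le\pi/2$, and $\lambda_1>0$ if $\theta>\pi/2$. For every $\varepsilon>0$ there are $t$, $\Psi$ and $v$ satisfying the hypotheses of Lemma 4.2, with $|v-v_0|<\varepsilon$ on $K$.*

*Proof.* In both cases there are positive constants $m_0,M$ with $\lambda_1\ge m_0$ and $\lambda_2\ge-M$ on $K$. Put

$$S(l,s)=\begin{pmatrix}l&s\\0&1\end{pmatrix}=S(1,s)\,S(l,0)$$

If $|s|\le\eta$ and $0<\eta\le1/6$, then $\operatorname{dil}S(1,s)<1+2\eta$.

*Step 1. Choice of parameters.* We find $L\ge1/2$, numbers $\eta,t\in(0,1/6]$ and rotations $O_X$, $X\in K$, with the following properties.

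(A) All angles of $B\Lambda_t$ are less than $\theta$ if $B=S(l,s)$ with $l$ between $1$ and $L$ and $|s|\le\eta$. The same holds for every $B$ with $\operatorname{dil}B\le1+2\eta$.

(B) With $B_X=O_XS(L,0)$, the matrix $Q_X=B_X^{\rm T}\nabla^2v_0(X)B_X$ is $t$-admissible.

We shall have $t\le\eta$. The second part of (A) then holds for small $\eta$, because the angles in question are $\pi/3+O(\eta)$.

Suppose first that $\theta\le\pi/2$. Choose $\theta'\in(\pi/3,\theta)$ with $\lambda_2+\tan^2(\theta'/2)\lambda_1>0$ on $K$, and set $L=\cot(\theta'/2)/\sqrt3\in(1/2,1)$. Choose $O_X$ so that $Q_X=\operatorname{diag}(L^2\lambda_2,\lambda_1)$. On the edge vectors $(0,1)$ and $(\sqrt3/2,\pm1/2)$ this quadratic form takes the values

$$\lambda_1\qquad\text{and}\qquad\tfrac14\bigl(\cot^2(\theta'/2)\lambda_2+\lambda_1\bigr)$$

Both have a positive lower bound on $K$. For $L\le l\le1$, the triangles of $S(l,0)\Lambda$ are isosceles with apex angle in $[\pi/3,\theta']$. Hence (A) and (B) hold for sufficiently small $t=\eta$, with $c=0$ in Definition 4.1.

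Suppose next that $\theta>\pi/2$. We take $L\ge1$ and $t=\eta/L$. For $1\le l\le L$, the triangles of $S(l,0)\Lambda$ are acute and their sides have length at least one. Passing to $S(l,0)\Lambda_t$ moves vertices by at most $lt\le\eta$, and the shear $S(1,s)$ turns directions by $O(\eta)$. The angles of $S(l,s)\Lambda_t$ are thus at most $\pi/2+O(\eta)$, *uniformly in $L$*.

We may therefore fix $\eta$ so that (A) holds for every $L\ge1$, and afterwards take $L>108M/(\eta m_0)$. Choose $O_X$ so that $Q_X=\operatorname{diag}(L^2\lambda_1,\lambda_2)$. Since $L^2m_0>108M/t$, property (B) follows from Lemma 4.1.

*Step 2. A map on a thin rhombus.* Let $Z=\{(x,y):|x|\le\eta(1-|y|)\}$. Let $b(x,y)$ be the point nearest to $x$ in the interval $[-\eta(1-|y|)_+,\ \eta(1-|y|)_+]$, and define the Lipschitz function

$$a_0(x,y)=x-(1-1/L)\,b(x,y)$$

Inside $Z$ its gradient is $(1/L,0)$. Almost everywhere outside $Z$ we have $\partial_xa_0=1$ and $|\partial_ya_0|\le\eta$. Therefore every mollification $a$ of $a_0$ has $a_x$ between $1$ and $1/L$, and $|a_y|\le\eta a_x$.

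The map $\Xi(x,y)=(a(x,y),y)$ satisfies

$$(\Xi')^{-1}=S(1/a_x,\,-a_y/a_x)$$

which is everywhere one of the matrices in the first part of (A). Given $\zeta\in(0,1)$, a small radius of mollification ensures that

$$(\Xi')^{-1}=S(L,0)\ \text{ on }(1-\zeta)Z,\qquad\operatorname{dil}\Xi'<1+2\eta\ \text{ on }\partial\bigl((1+\zeta)Z\bigr)\tag{4.2}$$

*Step 3. Joining the rhombi.* Put

$$C_0=(1+2\eta)\max(L,1/L),\qquad A=1+108MC_0^2/t$$

and let $\sigma$ be given by Lemma 4.4 for $K,A,\varepsilon$. These numbers do not depend on $\zeta$. Fix a bounded neighbourhood $W$ of $K$ on which $v_0$ is smooth, and take $\zeta$ with $4\zeta|W|<\sigma/2$.

Consider the rhombi

$$R=X+\rho\,O_X(1+\zeta)Z\subset W,\qquad X\in K,\ \rho>0$$

such that $B_X^{\rm T}\nabla^2v_0(Y)B_X$ is $t$-admissible for all $Y\in R$. By (B), for each $X$ all small $\rho$ qualify. The rhombi have a fixed shape, so Vitali's covering theorem provides finitely many disjoint ones, $R_1,\dots,R_n$, covering $K$ up to area less than $\sigma/2$.

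Call $X_j+\rho_jO_{X_j}(1-\zeta)Z$ the *core* of $R_j$. The part of $R_j$ outside its core has area at most $4\zeta|R_j|$. Removing the interiors of all cores from $K$ therefore leaves a compact set $N$ with $|N|<\sigma$.

Apply Lemma 4.3 with $d=1+2\eta$ and

$$\Xi_j(Y)=\rho_j\,\Xi\bigl(O_{X_j}^{-1}(Y-X_j)/\rho_j\bigr)$$

Take $\delta$ small and put $B=(\Psi')^{-1}$. Since all the conditions involved are open, (A) and (4.2) show that (a) holds on $K$, that $\operatorname{dil}B\le C_0$ on $K$, and that $B^{\rm T}\nabla^2v_0B$ is $t$-admissible on $K\setminus N$.

*Step 4. Correction on the remaining set.* Let $\varphi$ be the function of Lemma 4.4 for $N$, and put $v=v_0+\varphi$. Since $\varphi$ is convex, (b) holds on $K\setminus N$. At a point of $N$ we have $\nabla^2v\ge A\xi\xi^{\rm T}-MI$ for some unit vector $\xi$. If $s_1\ge s_2$ are the singular values of $B$ there, then

$$B^{\rm T}\nabla^2v\,B\ge As_2^2\,\tilde\xi\tilde\xi^{\rm T}-Ms_1^2I,\qquad\tilde\xi=B^{\rm T}\xi/|B^{\rm T}\xi|$$

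As $s_1\le C_0s_2$, the choice of $A$ and Lemma 4.1 give (b) on $N$. ■

Combining Sections 3 and 4, we arrive at the main result.

**Theorem 4.1.** *Let $\Omega\subset R^2$ be open and connected, and let $u\in C(\Omega)$.*

(i) *$u\in\mathcal L_{\pi/3}$ if and only if there is an equilateral triangle such that $u$ is convex on every segment in $\Omega$ parallel to one of its sides.*

(ii) *For $\pi/3<\theta\le\pi/2$, $u\in\mathcal L_\theta$ if and only if $u$ satisfies (2.2) with $\kappa=\tan^2(\theta/2)$.*

(iii) *For $\pi/2<\theta\le\pi$, $u\in\mathcal L_\theta$ if and only if $u$ is subaffine.*

(iv) *$u\in\mathcal L_{\rm Del}$ if and only if $u$ is subharmonic.*

*In each case, for any given $1<p<\infty$, the networks converging to $u$ can be taken to be the solutions of $(P_p)$ for suitable heights, on triangulations whose interior vertices all have degree six.*

*Proof.* Necessity in (ii), (iii) and (iv) is given by Lemmas 3.3, 3.1 and 3.2, respectively.

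For sufficiency in (ii) and (iii), take increasing compact sets $K_k\subset\Omega$ whose interiors cover $\Omega$. There is a function $v_0$ within $1/k$ of $u$ on $K_k$ that satisfies the hypothesis of Lemma 4.6. In case (ii), mollify $u$, which preserves (2.2), and add a small positive multiple of $x^2+y^2$. In case (iii), use Lemma 4.5.

Lemmas 4.6 and 4.2 now give a triangulation $T_k$ covering $K_k$, with $h(T_k)<1/k$ and angles less than $\theta$, and heights for which $(P_p)$ has a solution. For $\varepsilon=1/k$ and $m$ large, every smooth edge convex network with these heights is within $3/k$ of $u$ on $K_k$. In particular, the solutions of $(P_p)$ converge to $u$.

Sufficiency in (iv) follows from (ii), because $\mathcal L_{\pi/2}\subset\mathcal L_{\rm Del}$.

It remains to prove (i). If $\theta=\pi/3$, all triangles are equilateral. For large $k$, those meeting a given connected compact subset of $\Omega$ belong to a single regular mesh. Pass to a subsequence along which the three edge directions at a fixed point of $\Omega$ converge. Along each mesh line the network is $C^1$ and piecewise convex, hence convex. Every closed segment in $\Omega$ with one of the limiting directions is a limit of segments of mesh lines, so $u$ is convex on it.

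Conversely, if $u$ is convex along three such directions, so are its mollifications. Their restrictions to fine equilateral meshes with these directions are smooth edge convex networks. The last paragraph of the proof of Lemma 4.2 applies to these meshes and gives the assertion about $(P_p)$. ■

## 5. EXAMPLES AND CONCLUDING REMARKS

We illustrate the theorem with two quadratics, for which the heights can be exact samples.

In the first example $u=y^2-x^2/3$. This function is convex on the vertical edges of $\Lambda$ and linear on the others. Its restriction to any scaled copy of $\Lambda$ is therefore a smooth edge convex network. Thus even equilateral meshes have saddles among their limits.

In the second example $u=x^2-\nu y^2$, where $\nu>1$ is arbitrary. Since $\Delta u<0$, it is not a limit on Delaunay triangulations. Take

$$\eta=1/120,\qquad L=13000\,\nu,\qquad t=\eta/L$$

The angles of the periodic mesh $S(L,0)\Lambda_t$ are at most $\pi/2+2\arcsin\eta$, which is less than $91^\circ$. Since $L^2>108\nu/t$, Lemma 4.1 shows that $\operatorname{diag}(L^2,-\nu)$ is $t$-admissible. Taylor's formula is exact here, so the samples of $u$ admit a smooth edge convex network on every finite part of this mesh, at every scale.

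The proof also settles some lower bounds on the angles. Let $\pi/4\le\alpha<\pi/3$ and $\theta=\pi-2\alpha$. If all angles are at least $\alpha$, then all are at most $\theta\le\pi/2$, so Lemma 3.3 applies. Conversely, the isosceles triangles in Step 1 of Lemma 4.6 have angles at least $(\pi-\theta')/2>\alpha$, and the later steps change the angles arbitrarily little. Hence the limits on triangulations with all angles at least $\alpha$ are exactly the continuous solutions of (2.2) with $\kappa=\cot^2\alpha$.

For $0<\alpha<\pi/4$ we have not determined the limits, since our construction for $\theta>\pi/2$ uses thin triangles. We also give no estimate of the number of triangles needed for a given accuracy.
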